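# Limits of Exactly Optimal Wireless Scheduling in Distributed Networked Control: Uncomputable Policies and Exponentially Large Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the learned uplink and downlink scheduler of Pang et al. for wireless networked control systems (WNCSs) can be improved to an exactly optimal one. For every rational discount factor, we construct one WNCS, with rational data and packet success probabilities in $\{0,1\}$, that meets their stabilizability condition but has no computable optimal policy. In the same system, it is undecidable whether the optimal schedules from a given state are mean-square stable.

We also construct $N$-plant systems and sets of states with ages at most 12 on which every feedforward ReLU network with at most $2^{cN}$ real weights almost never selects an optimal action. This bound needs no complexity assumption and survives sufficiently small changes of the success probabilities. A lookup table matches it up to the constant $c$.

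All results hold with and without the action space reduction of Pang et al. They concern exact optimality, and the constructions use spatial diversity and open-loop stable auxiliary plants.

## I. Introduction

Wireless networked control lets one controller serve many plants over shared frequency channels. The controller must then decide, in every slot, which links may transmit. This decision is usually posed as a Markov decision process (MDP) whose state lists the ages of recently delivered packets.

Several such MDPs have simple optimal policies. Huang et al. [2] obtained a switching curve for one one-step controllable plant whose uplink and downlink share a channel. Wu et al. [3] proved monotonicity for multi-sensor estimation, and Chen et al. [4] used threshold structure to guide deep reinforcement learning (DRL). Pang et al. [1] treated $N$ plants whose uplinks and downlinks share $M$ frequencies of link-dependent quality. They gave a stabilizability condition and a discounted MDP, and replaced value tables by neural networks acting on a reduced action space.

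On the negative side, restless bandits are PSPACE-hard [5], and pinwheel scheduling was recently shown to be NP-hard [6] and then PSPACE-complete [7]. These problems are finite and hence decidable. The classical undecidability results use partial observation [8] or an adversary [9], and the MDP of [1] has neither. Policy size lower bounds are known for specially designed MDPs, under a complexity assumption [10] or for networks of limited depth [11]. None of these works excludes an exact algorithm or a small optimal network for [1].

This paper excludes both. Its contributions are as follows.

- We show that joint uplink and downlink scheduling can perform arithmetic. Holding a sample at the controller reverses the sign of an exponential cost term. This lets us force exact ratios between optimal intertransmission times, although each plant's cost is nondecreasing in its age.
- We construct a fixed WNCS with success probabilities in $\{0,1\}$ that has no computable optimal policy. The condition of [1] holds, yet stability of the optimal schedules from a given state is undecidable.
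- We prove that, in the worst case, feedforward ReLU networks of any depth need $2^{\Omega(N)}$ weights to select exactly optimal actions, even on a truncated state space.

We borrow Minsky's counter encoding [12], Kleene's tree without computable paths (see [13]), and diagonalization against small circuits as in [14]. Checking a counter simulation through costs appears in timed games [9]. The new step is to realize these tools with decoupled linear plants and quadratic costs.

*Notations:* $\rho(\cdot)$ is the spectral radius, $\mathbf e_j$ is the $j$th unit vector, and $\mathbb 1[\cdot]$ is an indicator. We fix a rational discount factor $\vartheta\in(0,1)$, and put $\theta=\vartheta^8$ and $\theta^\infty=0$.

## II. Distributed WNCS with Joint Uplink and Downlink Scheduling

We work in a special case of the model of [1], omitting plant indices where possible.

### A. Plants, Sensors and Control

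Each plant obeys
$$x_{k+1}=Ax_k+u_k+w_k,$$
where $w_k$ is white Gaussian noise whose covariance $Q^w$ is a diagonal 0–1 matrix. The sensor has measurement matrix $I$ and noise covariance $I-Q^w$. Its stationary Kalman filter then has gain $Q^w$ and zero error.

An uplink success in slot $k$ gives the controller the sample $x_k$, usable from slot $k+1$. The controller predicts $\hat x_k$ from its newest sample and the applied inputs. The plant is one-step controllable with deadbeat gain $-A$. Thus $u_k=-A\hat x_k$ if the downlink succeeds in slot $k$, and $u_k=0$ otherwise.

### B. Communication Scheduler

In each slot, the scheduler matches some of the $2N$ links to distinct frequencies. Transmissions succeed independently, with probabilities that depend on the link and the frequency. Using past actions and acknowledgments, the scheduler minimizes
$$J=\sum_{k\ge0}\vartheta^k\sum_{i=1}^N\mathbb E\big[x_{i,k}^\top S_i^x x_{i,k}+u_{i,k}^\top S_i^u u_{i,k}\big],\qquad S_i^x,S_i^u\succ0 .$$

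The MDP state has four ages per plant: the times since its last uplink and downlink successes, and the same two ages as they stood at its last downlink success. Let $\mathcal S_L$ be the set of states with all ages at most $L$. When all success probabilities are 0 or 1, a deterministic policy and an initial state determine a sequence of actions, which we call a *schedule*.

In the *reduced action space* of [1], a plant may attempt only its uplink until that succeeds, then only its downlink until that succeeds, and so on. One extra state bit per plant records which is due.

Mean-square stability means $\limsup_K K^{-1}\sum_{k\le K}\mathbb E\|x_{i,k}\|^2<\infty$ for all $i$. By [1, Theorem 1], a stabilizing policy exists if
$$\kappa=\min_{(\mathcal F_1,\dots,\mathcal F_M)}\ \max_{m:\mathcal F_m\ne\emptyset}\rho_m^{\max}\,\bar\xi_m^{\max}<1 .$$
Here the sets $\mathcal F_m$ partition the unstable plants, $\rho_m^{\max}$ is the largest $\rho^2(A_i)$ in $\mathcal F_m$, and $\bar\xi_m^{\max}$ is the largest loss probability of their links on frequency $m$.

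### C. Age Costs

Let $\Delta_k\ge1$ be the age of the newest sample that has reached the actuator by slot $k$. Precisely,
$$\Delta_k\le d\iff\text{an uplink succeeds at some }k'\text{ and a downlink at some }k''\text{ with }k-d\le k'<k''\le k.\tag{1}$$
Additional successes never increase $\Delta_k$. Put $\Sigma(\Delta)=\sum_{j=0}^{\Delta-1}A^jQ^w(A^j)^\top$. The next lemma builds on the covariance formula of [2].

**Lemma 1.** *Suppose $\vartheta\rho^2(A)<1$, and let $P=S^x+A^\top S^uA$. Up to a constant determined by the initial state, the plant contributes $\sum_{k\ge0}\vartheta^k\mathbb E\,g(\Delta_k)$ to $J$, where*
$$g(\Delta)=\mathrm{Tr}\big(A^\top(\vartheta P-S^u)A\,\Sigma(\Delta)\big).$$

*Proof.* Condition on all transmission outcomes, which are independent of the disturbances. Induction from the last downlink success gives $x_{k+1}=\sum_{j=0}^{\Delta_k}A^jw_{k-j}$. Hence
$$\mathrm{Cov}(x_{k+1})=\Sigma(\Delta_k+1),\qquad u_k=-A\sum_{j=\Delta_k}^{\Delta_{k-1}}A^jw_{k-1-j}.\tag{2}$$
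The cost of slot $k$ is therefore
$$\mathrm{Tr}\big(P\,\Sigma(\Delta_{k-1}+1)\big)-\mathrm{Tr}\big(A^\top S^uA\,\Sigma(\Delta_k)\big).$$
Substitute $\Sigma(\Delta+1)=A\Sigma(\Delta)A^\top+Q^w$ and collect the terms containing $\Sigma(\Delta_k)$. The discounted series converge absolutely because $\vartheta\rho^2(A)<1$. ∎

We call $g$ the *age cost*. We need three building blocks, all with $S^u=\vartheta I$.

1. **Deadline plant.** Take dimension $d+2$, with $A\mathbf e_j=\mathbf e_{j+1}$ for $j\le d+1$, $A\mathbf e_{d+2}=0$, and $Q^w=\mathbf e_1\mathbf e_1^\top$. Let $S^x=\mathrm{diag}(1-\vartheta,\dots,1-\vartheta,1+1/\vartheta)$. Then $\vartheta P-S^u=\mathbf e_{d+2}\mathbf e_{d+2}^\top$, so $g(\Delta)=\mathbb 1[\Delta>d]$.
2. **Scalar plant.** Take $A=a\in(0,1)$ and $Q^w=S^x=1$. Then $g(\Delta)=\frac{\vartheta^2a^4}{1-a^2}(1-a^{2\Delta})$.
3. **Neutral mode.** Take a rational $A=a$ with $1<a^2<1/\vartheta$, $Q^w=1$ and $S^x=1-\vartheta a^2$. This mode is unstable, and $g=0$.

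Scaling $S^x$ and $S^u$ together scales $g$, and direct sums add age costs. All these age costs are bounded and nondecreasing. Since the action set is finite, stationary deterministic optimal policies exist in all our systems.

## III. Analysis and WNCS Design

We now build a WNCS whose optimal schedules minimize a prescribed function over the runs of a Boolean circuit.

Frame $j$ consists of slots $8j,\dots,8j+7$, and slot $8j+r$ has *phase* $r$. A link *may use* a frequency if its success probability there is 1. All other success probabilities are 0.

### A. Guards and Cells

A *guard* is a deadline plant with age cost $W\,\mathbb 1[\Delta>d]$, where $W$ is chosen later. It *misses* in slot $k$ if $\Delta_k>d$.

A *cell of phase $r$* is a frequency $f$ with its own *clock*, which consists of eight guards $G_0,\dots,G_7$ with deadline 8. Their uplinks may use one further frequency $f'$. The downlink of $G_r$ may use a private frequency, and the other seven downlinks may use $f$.

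In the *nominal pattern*, $G_i$ has its uplink in phase $i-1\bmod 8$ and its downlink in the next slot. This leaves $f$ free exactly in phase $r$. Another link *takes* the cell in frame $j$ if it is assigned $f$ in slot $8j+r$.

We single out the frequency $f'$ of one clock, call it $f_0$, and let every link in the system also use it. This gives $\kappa=0$ whenever there is an unstable plant.

The remaining guards have deadline 7 and are of three kinds. Lemma 2 will justify the last column.

| Guard | Uplink may use | Downlink may use | Requirement for frame $j$ |
|---|---|---|---|
| OR | A private cell of phase 0; listed cells with phases in $\{2,\dots,6\}$ | A private frequency | Take a listed cell |
| Bridge | A private cell of phase 4; cells $c_1,c_2$ of phases 6, 2 | A private frequency | Take $c_1$ in frame $j-1$ or $c_2$ in frame $j$ |
| Fork | A private cell of phase 0; cells $c_1,c_2$ of phases 2, 3 | Private cells of phases 1, 3; a cell $c_3$ of phase 4 | Take $c_1$, or both $c_2$ and $c_3$ |

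### B. Circuit Embedding

Consider a synchronous Boolean circuit with free inputs, gates of fan-in at most two, and latches. A *run* $z$ gives each wire $y$ a value $y_j$ in each frame $j\ge-1$. The values in frame $-1$ are prescribed and consistent with the gates. Later inputs are arbitrary, so every finite run can be extended.

We label cells by literals. Each labelled cell has one *owner* and at most one *reader*. Apart from the cell's clock, only these two may use it.

- Each wire $y$ has a *root*. This is an OR guard that owns two cells of phase 2, labelled $y$ and $\neg y$.
- Labels are copied by relays and forks. A *relay* is an OR guard that reads one cell and owns a new cell of any phase in $\{2,\dots,6\}$. A fork reads $c_1$ and owns $c_2,c_3$. New cells inherit the label of the cell read. Trees of relays and forks supply as many copies of each literal as we need, in any of these phases.
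- Each gate is expressed by at most four clauses with at most three literals. Each clause is an OR guard that reads one cell per literal.
- A latch $y'_j=y_{j-1}$ is expressed by $y_{j-1}\vee\neg y'_j$ and $\neg y_{j-1}\vee y'_j$. Each of these is a bridge that reads the corresponding two cells.

Section III-C adds *soft plants*, which only read cells.

The *canonical schedule* of a run is defined by four rules.

1. Clocks follow the nominal pattern.
2. A cell with a false label is taken by its owner. A cell with a true label is taken by its reader, except that the OR guard of a clause takes only its first true cell.
3. OR guards, bridges and forks also take their private uplink cells, and follow every uplink by a downlink in the next slot.
4. A downlink that would carry no new sample is omitted. This does not change $\Delta_k$.

This schedule is feasible. Consecutive uplinks are 8 slots apart for clock guards and at most 6 apart for the other guards, so no guard misses in a slot $k\ge0$.

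To define the initial state, suppose that every plant had alternating uplink and downlink successes in consecutive slots, ending with a downlink in slot $-9$. Then apply the canonical rules in frame $-1$. This history serves only to specify the ages at slot 0.

We *decode* an arbitrary schedule by setting $y_j=1$ exactly when the root of $y$ takes its cell labelled $\neg y$ in frame $j$.

**Lemma 2.** *Suppose no guard misses in slots $0,\dots,8n$. Then the decoded values in frames $0,\dots,n-1$ form a finite run. In those frames, a link of a soft plant succeeds only by taking a cell with a true label.*

*Proof.* We first show by induction that clock uplinks are nominal in every slot $k<8n$. In each clock, the guard $G_i$ with $i\equiv k+1$ had no uplink success in slots $k-7,\dots,k-1$. It does not miss at $k+1$, so its uplink succeeds at $k$ by (1). For the distinguished clock this occupies $f_0$. For every other clock it therefore occupies $f'$, which excludes the other seven uplinks.

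Next, the only uplink success of $G_{k\bmod 8}$ in slots $k-8,\dots,k-1$ is at $k-1$. Its downlink must therefore succeed at $k$. Thus $f_0$ is never available to other links, and each cell is available only in its own phase.

Now apply (1) at slot $8j+8$ for OR guards and forks, and at slot $8j+4$ for bridges. The private uplink cells lie outside the admissible range of $k'$, so one of the other uplink cells must be taken. If a fork takes $c_2$ but not $c_1$, only $c_3$ can deliver the sample in time. This proves the requirements in the table for $0\le j<n$.

A root takes exactly one of its two cells, namely the one with a false label. By induction along the copying trees, every cell with a false label is taken by its owner, and so is unavailable to its reader. Hence all gate and latch clauses hold, and soft plants can take only cells with true labels. ∎

### C. Cost Terms

We realize two kinds of functions of a run. The first is
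$$\sum_{j\ge0}\theta^jy_j\tag{3}$$
for a wire $y$.

For the second, let $p$ and $b$ be wires with $b\le p$ and $p_{-1}=1$. Call a frame with $p=1$ a *pulse*. Let $\ell_j\in\{1,2,\dots,\infty\}$ be the number of frames from $j$ to the next pulse. For a positive odd integer $h$ with $\vartheta^{h-1}\le1/2$, put
$$D(b)=\sum_{j\ge-1}b_j\,\theta^{\,j+h\ell_j}.\tag{4}$$

**Lemma 3.** *Up to an additive constant, every rational multiple of (3) or (4) is the canonical cost of a bounded number of soft plants with rational data. The successes of each such plant alternate between uplink and downlink, with at most one per slot.*

*Proof.* A *bonus plant* has age cost $w\vartheta^{-3}\mathbb 1[\Delta>1]$ with $w>0$. Its uplink reads a cell of phase 2 and its downlink a cell of phase 3, with the same label. It saves $w\theta^j$ exactly when that label is true in frame $j$. The labels $y$ and $\neg y$ give the two signs of (3).

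A *timer* is a scalar plant with $a=\vartheta^{(h-1)/2}$ and age cost $w(1-\alpha^\Delta)$, where $\alpha=a^2$. It reads four cells:

- downlink cells of phases 2 and 4, labelled $p$;
- an uplink cell of phase 3, labelled $p$;
- an uplink cell of phase 5, labelled $b$.

At a pulse $j$, it delivers the sample from slot $8j+3$. If $b_j=1$, it also leaves the sample from slot $8j+5$ at the controller until phase 2 of the next pulse. Its successes therefore alternate.

In slots $8j+4,\dots,8(j+\ell_j)+3$, the actuator has the first sample. The exception is that, when $b_j=1$, it has the held sample in the last two of these slots. With $\mu=\vartheta\alpha=\vartheta^h$, summing over these slots gives
$$\sum_k\vartheta^k\alpha^{\Delta_k}=\vartheta^{8j+3}\big[\nu+(b_j\nu'-\nu)\theta^{h\ell_j}\big],$$
where
$$\nu=\frac{\mu}{1-\mu},\qquad \nu'=(\alpha^{-2}-1)\Big(1+\frac1\mu\Big).$$
The formula also holds for $\ell_j=\infty$. Since $\alpha\le1/2$, we have $0<\nu<1<\nu'$.

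Slots before 0 contribute only a constant. The first term in the bracket yields a multiple of (3) for the wire $p$, which we cancel with a bonus plant. What remains is an arbitrary positive rational multiple of
$$E(b)=\nu D(p)-\nu'D(b).$$
Now $E(0)=\nu D(p)$ and $E(p)=-(\nu'-\nu)D(p)$, so both signs of $D(p)$ are available. Finally,
$$-\nu'D(b)=E(b)-\nu D(p),\qquad \nu'D(b)=E(p\wedge\neg b)+(\nu'-\nu)D(p),$$
where the wires $0$ and $p\wedge\neg b$ are added to the circuit. ∎

The sign change between $E(0)$ and $E(p)$ comes from holding a sample between uplink and downlink. It is the key to the arithmetic in Section IV.

### D. Resulting MDP

**Proposition 1.** *Let $F$ be a finite rational combination of terms (3) and (4) that attains its minimum over runs. For a suitable $W$, depending only on $\vartheta$ and the soft plants:*

*(a) The canonical schedule of every minimizing run is optimal and lies in the reduced action space.*

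*(b) Every optimal schedule has no miss and decodes to a minimizing run. It gives every plant the same age cost, in every slot, as the canonical schedule of that run.*

*Both $N$ and $M$ are at most linear in the circuit size plus the number of terms. The prescribed values in frame $-1$ affect only the initial state.*

*Proof.* By Lemmas 1 and 3, the canonical schedule of a run $z$ costs $J_0+F(z)$ for a constant $J_0$. All its plants alternate uplinks and downlinks, with at most one transmission per slot.

Let $H$ bound the total age cost of the soft plants in one slot, and choose a rational $W>H\vartheta^{-8}/(1-\vartheta)$.

Suppose a schedule first misses in slot $k$. Put $n=\max\{0,\lceil k/8\rceil-1\}$. By Lemma 2, frames $0,\dots,n-1$ decode to a finite run (an empty one if $n=0$), which we extend to a run $z$. Before slot $8n$, every soft plant has age at least its canonical age for $z$, by Lemma 2 and (1). The schedule therefore costs more than $J_0+F(z)$, by at least
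$$W\vartheta^{8n+8}-\frac{H\vartheta^{8n}}{1-\vartheta}>0 .$$

A schedule without misses decodes to a run $z$. The same comparison now holds in every slot, so the schedule costs at least $J_0+F(z)$. Equality requires equal age costs for every plant and slot. This proves (a) and (b).

Each wire, each occurrence of a literal, and each term uses a bounded number of plants and frequencies. ∎

**Remark 1.** Let $\mathbf s$ be a state reached by an optimal canonical schedule. A continuation is optimal from $\mathbf s$ exactly when appending it to the canonical prefix gives an optimal schedule. The canonical continuation lies in the reduced action space. Hence every continuation that is optimal in the reduced space is also optimal in the full space, and the arguments below cover both.

## IV. Computability and Stability of Optimal Schedules

### A. Counter Machine Simulation

A two-counter machine has finitely many instructions and two counters that start at zero. It can increment a counter, test it for zero, and decrement it when it is positive. Such machines simulate arbitrary programs [12].

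We also allow a *choice* instruction, which jumps to either of two instructions, and two self-looping instructions, *stop* and *reject*.

**Proposition 2.** *For every such machine, there are a circuit and a function $F\ge0$, formed from terms (3) and (4), with the following property. Every run with $F=0$ executes an infinite computation that never rejects, and every such computation is executed by a run with $F=0$.*

*Proof.* The circuit has two free inputs. One requests pulses, and the other resolves choices. Pulses occur in frames $T_0<T_1<\cdots$, where $T_0=-1$ and $T_1=0$ are forced. Put $L_t=T_{t+1}-T_t$.

The circuit stores the current instruction, the parity of $t$, and the time since the last pulse modulo 15. At pulse $t$, it selects and stores a multiplier $\lambda_t$:

- For even $t$, it sets $\lambda_t=2$.
- For odd $t$, it executes one instruction. It treats counter 1 as zero when $3\nmid L_{t-1}$, and counter 2 as zero when $5\nmid L_{t-1}$. It sets $\lambda_t=6$ or $10$ to increment counter 1 or 2, $\lambda_t=2/3$ or $2/5$ to decrement it, and $\lambda_t=2$ otherwise.

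Call a run *faithful* if it has infinitely many pulses and $L_{t+1}=\lambda_tL_t$ for all $t$. In a faithful run, induction gives
$$L_{2i}=4^i\,3^{n_1}5^{n_2},$$
where $n_1,n_2$ are the counters after $i$ instructions. All zero tests are therefore correct. Conversely, every computation defines positive integer gaps, and hence a faithful run.

It remains to penalize unfaithful runs. Each of the five multipliers has the form $\lambda=r/r'$ in lowest terms, with $r$ even and $r'$ odd. By the Chinese remainder theorem, choose $h_3>1$ with
$$h_3\equiv0\pmod{r'},\qquad h_3\equiv1\pmod{2r},\qquad \vartheta^{h_3-1}\le\tfrac12 .$$
Set
$$h_1=(1+\lambda)h_3,\qquad h_2=h_3+\frac{h_3-1}{\lambda},\qquad \omega=\frac{h_3-1}{h_1-1}\in(0,1).$$
Then $h_1,h_2,h_3$ are odd integers, $h_1$ and $h_2$ exceed $h_3$, and
$$h_1-1=\lambda h_2,\qquad \omega h_1+(1-\omega)=h_3=(1-\omega)h_2.\tag{5}$$

For each pulse $t$, use the constants belonging to $\lambda_t$ to define
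$$X_t=\theta^{T_t+h_1L_t},\qquad Y_t=\theta^{T_{t+1}+h_2L_{t+1}},\qquad Z_t=\theta^{T_t+h_3(L_t+L_{t+1})}.$$
A term is zero if a pulse that it refers to never occurs. Let $\mathsf{rej}$ be the wire that signals the instruction *reject*, and put
$$F=\sum_t\big[\omega_tX_t+(1-\omega_t)Y_t-Z_t\big]+\sum_{j\ge0}\theta^j\,\mathsf{rej}_j .$$

For each multiplier, the sums of the $X_t$ and of the $Y_t$ have the form (4), with $b$ marking the relevant pulses. The sum of the $Z_t$ splits into two such terms. In one, the wire $p$ marks the even pulses. In the other, it marks the odd pulses and frame $-1$.

By (5), $Z_t=X_t^{\omega_t}Y_t^{1-\omega_t}$. The weighted arithmetic–geometric mean inequality shows that each bracket is nonnegative, and that it vanishes exactly when $X_t=Y_t$. If pulse $t+1$ occurs, then $X_t>0$. By (5), equality then means that pulse $t+2$ occurs and $L_{t+1}=\lambda_tL_t$. Since pulse 1 is forced, $F=0$ exactly for the faithful runs that never reject. ∎

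**Example 1.** Take $\vartheta=0.95$, as in [1], and $\lambda=2$. We may use $(h_1,h_2,h_3)=(51,25,17)$, which gives timers with poles $0.95^{25}$, $0.95^{12}$ and $0.95^{8}$. Consecutive gaps $L,L'$ are charged a positive multiple of
$$\tfrac{8}{25}\,\theta^{51L}+\tfrac{17}{25}\,\theta^{L+25L'}-\theta^{17(L+L')}.$$
This is zero when $L'=2L$ and positive otherwise.

### B. A System Without a Computable Optimal Policy

**Theorem 1 (Uncomputability).** *For every rational $\vartheta\in(0,1)$, there is a WNCS with rational data, success probabilities in $\{0,1\}$, and $\kappa=0$ for which the following holds in both the full and the reduced action space.*

*(a) From some state, no optimal schedule is computable. In particular, no optimal policy is computable.*

*(b) There is a computable sequence of states $\mathbf s_q$ such that every optimal schedule from $\mathbf s_q$ is mean-square stable if program $q$ halts, and none is otherwise.*

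*The plants are one-step controllable, have dimension at most 10, and have bounded nondecreasing age costs. Exactly one is open-loop unstable.*

*Proof.* Use a machine whose first choice selects one of two tasks.

- **Task A** chooses bits $\beta_0,\beta_1,\dots$ one at a time. After choosing $\beta_i$, it runs each program $q\le i$ on input $q$ for $i$ steps. It rejects if one of them halts with output $\beta_q$.
- **Task B** chooses an integer $q$ in unary and runs program $q$ on the empty input. It goes to *stop* if that program halts, and it never rejects.

Let $\mathsf{stop}$ be the wire that signals *stop*. Take $F$ from Proposition 2, and add two bonus plants of equal weight, labelled $\mathsf{stop}$ and $\neg\mathsf{stop}$. Their contributions to $F$ cancel. Append a neutral mode to the first of them, which leaves its age cost unchanged. Now apply Proposition 1. Every optimal schedule decodes to a computation that never rejects, and each such computation has an optimal canonical schedule.

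(a) Task A can avoid rejection, by choosing $\beta_q$ different from the output of program $q$ on input $q$ whenever that output exists. Consider the state reached by a corresponding optimal canonical schedule at the end of the frame in which Task A is selected.

By Remark 1, any optimal schedule from this state decodes to a sequence $\beta$ that is never rejected. If the schedule were computable, some program $q$ would compute $i\mapsto\beta_i$. On input $q$, that program would halt with output $\beta_q$. Task A would then reject, a contradiction.

(b) Let $\mathbf s_q$ be the state reached by an optimal canonical schedule at the end of the frame in which Task B finishes choosing $q$. It is computable from $q$. Every optimal continuation executes program $q$.

If the program never halts, then $\mathsf{stop}$ is always false. By Lemma 2, the unstable plant never has a successful transmission. Its variance tends to infinity by (2).

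If the program halts, then $\mathsf{stop}$ is eventually always true. By Proposition 1(b), the unstable plant has $\Delta=1$ in phase 3 of every sufficiently late frame. Its age, and hence its covariance, is bounded. All other plants are open-loop stable, so (2) bounds their covariances as well. ∎

**Remark 2.** It is known that discounted optimal control need not stabilize [17]. Theorem 1(b) shows that, in the model of [1], no algorithm can tell when this happens. The condition $\kappa<1$ therefore cannot be refined into a decidable, exact criterion for stability of the optimal schedule from a given state.

**Remark 3.** Exact optimality is essential in Theorem 1(a). If $G$ bounds the total age cost per slot, dynamic programming to depth $K$ computes all optimal action values to within $G\vartheta^K/(1-\vartheta)$. Thus an $\varepsilon$-optimal policy is computable for every $\varepsilon>0$. Moreover, every suboptimal action is exposed at some finite depth, so a halting oracle suffices to compute an optimal policy.

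## V. WNCS Scheduling with Neural Networks

A *network* is a feedforward network of linear, ReLU and threshold units, with any depth and arbitrary real parameters. Its *size* is its number of weights and biases. It receives the MDP state and outputs the indicators of which link is assigned to which frequency.

This covers the architectures of [1]. Maximizing over Q-value outputs, or ranking an actor's scores, can be done with polynomially many threshold units when ties are broken by index. A final sigmoid does not change the ranking. Such overhead affects only the constant $c$ below.

**Theorem 2 (Network size).** *For every rational $\vartheta\in(0,1)$, there is $c>0$ such that the following holds for all sufficiently large $N$. There are an $N$-plant WNCS with $M\le N$ and a nonempty set $\mathcal T\subseteq\mathcal S_{12}$ such that every network of size at most $2^{cN}$ selects an optimal action on at most a $2^{-cN}$ fraction of $\mathcal T$.*

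*This holds in both the full and the reduced action space. The plants are open-loop stable and come from a finite list independent of $N$. The success probabilities are 0 or 1, and the conclusion persists when each is changed by at most some $\delta_N>0$.*

*Proof.* We proceed in four steps.

*Step 1: a computable hard function.* Goldberg and Jerrum [15] proved that a class with $k$ real parameters, whose membership test uses at most $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$. One Boolean output of a fixed architecture of size at most $R$ thus has VC dimension $O(R^2)$.

There are $2^{O(R(R+n))}$ such architectures on $n$ inputs. By Sauer's lemma, they compute at most $2^{O(nR^2)}$ Boolean functions on $\{0,1\}^n$. Hence networks of size at most $R$ compute at most $2^{O(n^2R^2)}$ maps from $\{0,1\}^n$ to itself.

Put $R=\lfloor2^{n/5}\rfloor$ and $t=\lceil2^{n/2}\rceil$. A uniformly random map agrees with a fixed map on at least $t$ inputs with probability at most
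$$\binom{2^n}{t}2^{-nt}\le\frac1{t!}.$$
For large $n$, a union bound gives a map $\chi_n$ that agrees with each of these network maps on fewer than $2^{n/2}$ inputs.

Whether an architecture realizes a given truth table is a first-order sentence over the reals, and is decidable by Tarski's theorem [16]. Let $\chi_n$ be the lexicographically first map with the stated property, or the zero map if none exists. Then $\chi_n$ is computable uniformly in $n$.

*Step 2: the system.* Extend the circuit of Proposition 2 by two $n$-bit shift registers with end markers. The first is initialized in frame $-1$ with a string $\sigma$. The second is loaded in frame 0 from new free inputs $y^1,\dots,y^n$.

Add instructions that branch on the next symbol of a register and shift it. They leave the counters unchanged, so Proposition 2 still applies. Use one fixed machine that reads $\sigma$, then reads the second string, and rejects unless that string equals $\chi_n(\sigma)$.

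The circuit has size $O(n)$. The terms of $F$, and hence $W$, do not depend on $n$. Proposition 1 gives a system with $O(n)$ plants and frequencies, in which $\sigma$ affects only the initial state. Take $n=\lfloor N/C\rfloor$ for a large constant $C$. Pad the system to $N$ plants with scalar plants that have $A=0$, and therefore zero age cost.

*Step 3: the states.* Let $\mathbf s_\sigma$ be the state at the start of slot 2 under a canonical schedule. Canonical actions in slots 0 and 1 do not depend on the inputs in frame 0. Hence $\mathbf s_\sigma$ is well defined and lies on an optimal canonical schedule.

By our choice of initial history, all its ages are at most 12. Distinct strings give distinct states, because the bridges record the latch contents in phase 6 of frame $-1$. Put $\mathcal T=\{\mathbf s_\sigma:\sigma\in\{0,1\}^n\}$.

The roots decide the inputs of frame 0 in slot 2. By Remark 1, an optimal action at $\mathbf s_\sigma$ lets the root of $y^i$ take its cell labelled $\neg y^i$ exactly when the $i$th bit of $\chi_n(\sigma)$ is 1. Thus $n$ fixed indicators of any optimal action spell out $\chi_n(\sigma)$.

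Each entry of $\mathbf s_\sigma$ depends on a bounded number of wires in frame $-1$. So a network of size $O(n)$ computes $\mathbf s_\sigma$ from $\sigma$. Compose it with a scheduling network of size at most $2^{cN}$, and threshold those $n$ outputs. For small $c$ and large $N$, the composition has size at most $R$. By Step 1, the scheduler is optimal on less than a fraction $2^{-n/2}\le2^{-cN}$ of $\mathcal T$.

*Step 4: lossy links.* Change each success probability by at most $\delta$. Under any policy, the two systems can be coupled so that they differ by slot $k$ with probability at most $(k+1)M\delta$. With $G$ as in Remark 3, each optimal action value therefore changes by at most $GM\delta/(1-\vartheta)^2$.

There are finitely many suboptimal state–action pairs with state in $\mathcal T$. For small enough $\delta$, all of them remain suboptimal, in either action space. ∎

**Remark 4.** The set $\mathcal S_{12}$ has at most $12^{4N}$ states, so a network of size $2^{O(N)}$ can store an optimal action for each. The worst-case size of an exactly optimal network on $\mathcal S_{12}$ is therefore $2^{\Theta(N)}$, the same order as a table. The cost differences behind this bound, and the radius $\delta_N$, are extremely small. The theorem does not exclude small networks with nearly optimal cost.

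**Remark 5.** Appending a neutral mode to every plant changes no age cost. Hence Theorem 1(a) and Theorem 2 also hold with all plants open-loop unstable, dimensions at most 11, and $\kappa<1$. For $\vartheta=0.95$, the added pole can be $1.02$.

## VI. Conclusions

We have shown that discounted joint uplink and downlink scheduling can force an optimal scheduler to run an arbitrary program. Consequently, the method of [1] cannot be improved to an exact algorithm, and stability of its optimal schedules admits no decidable exact test. In the worst case, exactly optimal ReLU networks are exponentially large even after truncation.

Our uncomputability proof relies on exact cancellations, spatial diversity, and success probabilities in $\{0,1\}$. It remains open whether it extends to a single frequency, or to systems in which every link is lossy.

## References

[1] G. Pang, K. Huang, D. E. Quevedo, B. Vucetic, Y. Li, and W. Liu, "Deep reinforcement learning for wireless scheduling in distributed networked control," arXiv:2109.12562.

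[2] K. Huang, W. Liu, Y. Li, B. Vucetic, and A. Savkin, "Optimal downlink-uplink scheduling of wireless networked control for Industrial IoT," arXiv:1907.07841.

[3] S. Wu, K. Ding, P. Cheng, and L. Shi, "Optimal scheduling of multiple sensors over lossy and bandwidth limited channels," arXiv:1804.05618.

[4] J. Chen, W. Liu, D. E. Quevedo, Y. Li, and B. Vucetic, "Structure-enhanced deep reinforcement learning for optimal transmission scheduling," arXiv:2211.10827.

[5] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[6] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974.

[7] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias, "Pinwheel scheduling is PSPACE-complete," arXiv:2611.34869.

[8] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artif. Intell.*, vol. 147, 2003.

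[9] T. Brihaye, V. Bruyère, and J.-F. Raskin, "On optimal timed strategies," in *Proc. FORMATS*, 2005.

[10] E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell, "A note on the representational incompatibility of function approximation and factored dynamics," in *Proc. NIPS*, 2002.

[11] K. Dong, Y. Luo, T. Yu, C. Finn, and T. Ma, "On the expressivity of neural networks for deep reinforcement learning," in *Proc. ICML*, 2020.

[12] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] C. G. Jockusch and R. I. Soare, "$\Pi^0_1$ classes and degrees of theories," *Trans. Amer. Math. Soc.*, vol. 173, 1972.

[14] R. Kannan, "Circuit-size lower bounds and non-reducibility to sparse sets," *Inform. Control*, vol. 55, 1982.

[15] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

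[16] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. California Press, 1951.

[17] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control*, vol. 62, 2017.
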